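\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Limits on entropy rate calculations for hidden Markov processes with unambiguous symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marchand, Mulherkar and Nachtergaele gave a series for the entropy rate of a positive $q$ state Markov source under noise that can only turn a symbol into $0$. Its truncation error is $O(\gamma^N)$, where $\gamma$ may be arbitrarily close to $1$. We determine how far this can be improved by rules that read a fixed set of $N$ terms to finite precision and combine them in any way. The answer is governed by Landau's function $g(q)=e^{(1+o(1))\sqrt{q\ln q}}$. For $N<g(q)/q^2$ every such rule has worst case error at least $N^{-o(1)}(1-\gamma)^2\gamma^N$. Conversely, one linear combination of $g(q)(b+q)^{O(1)}$ terms has error at most $2^{-b}$ for all these models, whatever $\gamma$ is. We also show that computing $b$ bits of the entropy rate is \#P-hard, but takes polynomial time if the source is reversible or the error probabilities are bounded away from $1$.
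\end{abstract}

\section{Introduction}
In this paper we ask how much work the entropy rate of a hidden Markov process requires when an exact series for it is known. We use the noise model of Marchand, Mulherkar and Nachtergaele \cite{MMN}, in which each symbol of a Markov source on $K=\{0,\dots,q-1\}$ either arrives intact or is replaced by $0$.

The entropy rate of a stationary process $Y$ with law $\mu$ is
\[
H(\mu)=S(Y_0\,|\,Y_{-1},Y_{-2},\dots),
\]
where $S$ is the Shannon entropy. For hidden Markov processes Blackwell \cite{Bl} wrote it as an integral over a simplex, and this integral was analyzed by means of algebraic measures in \cite{FNS}. A symbol that reveals the hidden state turns the integral into a series, as in \cite{HM}. For the noise model above, \cite{MMN} obtained a series $H(\mu)=\sum_m t_m$ with truncation error $O(\gamma^N)$, and Mulherkar \cite{Mu} evaluated $N$ terms in $O(Nq^3)$ operations. The number of terms needed grows with $T=1/(1-\gamma)$, which is unbounded already for $q=2$ and can be exponential in the length of the input.

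We show that the true number of terms is $\min\{T,g(q)\}$, up to factors polynomial in $q$ and in the number $b$ of bits required. Here $g(q)$ is the largest order of a permutation of $q$ objects. The statement concerns the worst case over models, holds for $b\ge3\log_2T+O(1)$, and covers all rules, linear or not, that read a fixed set of terms to finite precision. Thus extrapolation cannot improve the rate $\gamma^N$ until $N$ is about $g(q)$, and beyond that point $\gamma$ can be eliminated. For algorithms with full access to the model we prove the same upper bound and \#P-hardness. We do not prove that such algorithms need time $g(q)$.

Our examples are built from cycles of different lengths. This device is due to Stockmeyer and Meyer \cite{SM}, and it brings Landau's function into the theory of unary automata \cite{Ch,MP}. Negative results on convergence acceleration are known for broad classes of sequences \cite{DG}, whereas our class has finitely many parameters. For hidden Markov models, Kiefer \cite{Ki} proved that approximating the total variation distance is \#P-hard, and Watanabe \cite{Wa} recently found an obstruction to compact formulas for the entropy rate. We know of no earlier lower bound on the cost of summing the series of \cite{MMN}.

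Section \ref{sec:setup} recalls the series and defines summation rules. The lower bound is proved in Section \ref{sec:lower}. Section \ref{sec:eig} locates the eigenvalues that make the series slow, and Section \ref{sec:upper} uses them to prove the matching upper bound. Section \ref{sec:comp} treats general algorithms and ends with two examples.

\section{Setup}\label{sec:setup}
\subsection{The noise model and the entropy rate series}
Logarithms are natural unless marked otherwise. We write $f(x)=-x\ln x$ and $h(x)=f(x)+f(1-x)$.

Let $q\ge2$ and let $X$ be a stationary Markov chain on $K$ with transition matrix $E=[e_{ab}]$ and stationary vector $\tau$. Independently at each time, the output $Y_i$ is $0$ with probability $\epsilon_{X_i}$ and is $X_i$ otherwise, where $\epsilon_0=1$. As in \cite{MMN}, a \emph{model} is required to satisfy

\textit{Assumption 1:} All $e_{ab}$ are positive, and $0<\epsilon_a<1$ for $a\ne0$.

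Let $e_a$ be row $a$ of $E$, let $F_a$ be $E$ with all other rows set to zero, and let $\sigma=(1,\dots,1)$. Put $E_0=\sum_a\epsilon_aF_a$ and $E_a=(1-\epsilon_a)F_a$ for $a\neq0$. The matrix $E_0$ is substochastic. For $j\ne0$ we have $\mu(j)=\tau_j(1-\epsilon_j)$ and
\begin{equation}\label{eq:words}
\mu(j0^ma)=\mu(j)\ip{e_j}{E_0^mE_a\sigma}.
\end{equation}
The constant of \cite{MMN} is
\[
\gamma(\mu)=\sup_{j\ne0,\;m\ge0}\mu(j0^{m+1})/\mu(j0^m)<1 .
\]
Almost every past ends in exactly one word $j0^m$ with $j\ne0$. Since $j$ reveals the hidden state, earlier symbols say nothing more about $Y_0$. Hence $H(\mu)=\sum_{m\ge0}t_m$, where
\begin{equation}\label{eq:term}
t_m=\sum_{j\ne0}\Big[\sum_{a\in K}f(\mu(j0^ma))-f(\mu(j0^m))\Big].
\end{equation}
This is the series of \cite{MMN}. In the notation used there, $t_m=\sum_{j,a}h_a(\Gamma_0^me_j)c_{j,m}\Phi_j$ with $\Phi_j=\mu(j)$, provided coinciding points of the support are not merged. The derivation stays valid without Assumption 1 if nonzero symbols occur almost surely.

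The function $\chi(\rho)=\rho\ln(eq/\rho)$ increases on $[0,1]$ and is at least $h(\rho)+\rho\ln q$.

\begin{lemma}\label{lem:tail}
For $N\ge1$ the tail $\sum_{m\ge N}t_m$ is at most $\mu(0^N)\ln q\le\gamma(\mu)^N\ln q$. It is also at most $\chi(1/N)$.
\end{lemma}
\begin{IEEEproof}
Let $Y'=Y_0$ if the preceding $N$ symbols are zero, and $Y'=0$ otherwise. The tail is the entropy of $Y'$ given the past, so it is at most $\mu(0^N)\ln q$. Moreover $\mu(0^N)=\sum_{j\neq0,m}\mu(j0^{m+N})\le\gamma(\mu)^N$. Any $N$ consecutive translates of the event $Y'\ne0$ are disjoint, so its probability is at most $1/N$. Hence $S(Y')\le\chi(1/N)$.
\end{IEEEproof}

\subsection{Summation rules}
An \emph{$N$-term rule} consists of $N$ indices, a tolerance $\vartheta>0$ and an arbitrary function $\Psi:\mathbb R^N\to\mathbb R$. Its error on a model is the supremum of $|\Psi(z)-H(\mu)|$ over all $z$ whose coordinates are within $\vartheta$ of the chosen terms $t_m$. Let $\err_N(q,\gamma)$ be the infimum, over all $N$-term rules, of the worst error on $q$ state models with $\gamma(\mu)\le\gamma$.

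The indices may be arbitrarily large and the tolerance arbitrarily small, and the whole rule may depend on $q$ and $\gamma$. Truncation, Richardson extrapolation and the transformations of Aitken, Shanks and Levin are all of this form.

Landau's function $g(q)$ equals the largest product of powers of distinct primes whose sum is at most $q$. It satisfies $\ln g(q)\sim\sqrt{q\ln q}$ \cite{La}.

\section{Cycle processes and the lower bound}\label{sec:lower}
Fix moduli $d_1,\dots,d_k$, sets $\Lambda_i\subset\mathbb Z/d_i\mathbb Z$, a probability vector $(\alpha_1,\dots,\alpha_n)$, offsets $\eta_1,\dots,\eta_n\in[0,\frac12]$ and $\beta\in(0,1)$. Put
\[
V(m)=\#\{i: m\bmod d_i\in\Lambda_i\}.
\]
For any $q\ge2n+\sum d_i$ we define a \emph{cycle process} with $q$ states. There are cycle states $(i,s)$ with $s\in\mathbb Z/d_i\mathbb Z$, one of which is labelled $0$. There are $2n$ flags $(l,\pm)$, and the remaining states are spare. With $w=\eta_l+\frac14\mathbf 1[s\in\Lambda_i]$, the source moves from $(i,s)$ to
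\[
\begin{array}{ll}
(i,s+1)&\text{with probability }1-\beta,\\
(l,+)&\text{with probability }\beta\alpha_lw,\\
(l,-)&\text{with probability }\beta\alpha_l(1-w).
\end{array}
\]
The row of every flag and spare state is the average of the rows of $(1,0),\dots,(k,0)$. We set $\epsilon_a=0$ on flags and $\epsilon_a=1$ elsewhere.

Every row gives mass $\beta$ to the flags, so the times of nonzero outputs form a Bernoulli process. After a flag and $m$ zeros, the source behaves as if it were at $(i,m\bmod d_i)$ with $i$ uniform. Therefore
\begin{multline}\label{eq:cycle}
t_m=\beta(1-\beta)^m\Big[h(\beta)+\beta S(\alpha)\\
+\beta\sum_l\alpha_l\,h\Big(\eta_l+\frac{V(m)}{4k}\Big)\Big].
\end{multline}
A cycle process violates Assumption 1, but the next lemma repairs this.

\begin{lemma}\label{lem:positive}
Let $\mu$ be a cycle process and $0<\delta\le\beta/2$. There is a $q$ state model $\mu_\delta$ with $\gamma(\mu_\delta)\le1-\beta(1-\delta)$ and
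\[
|H(\mu_\delta)-H(\mu)|\le\chi(2\delta/\beta).
\]
Each $t_m(\mu_\delta)$ tends to $t_m(\mu)$ as $\delta\to0$.
\end{lemma}
\begin{IEEEproof}
Let $\pi$ spread mass $\beta$ evenly over the flags and $1-\beta$ evenly over the other states. Replace each row $e_a$ by $(1-\delta)e_a+\delta\pi$. Set $\epsilon_a=\delta$ on flags and $\epsilon_a=1-\delta$ on the other nonzero states. Assumption 1 now holds. From any state, the next output is a flag with probability $\beta(1-\delta)$, which bounds $\gamma(\mu_\delta)$.

Couple the two sources so that they visit flags at the same times. At each step the new source uses $\pi$ with probability $\delta$, independently of these times. If it does not, and the sources are in the same state or both at flags, let them move to the same state.

In a stationary version of this coupling, the states can differ at time $0$ only if $\pi$ was used after the last flag before time $0$. This has probability at most $\delta/\beta$. So the outputs differ at time $0$ with probability at most $\delta/\beta+\delta\le2\delta/\beta$. Fano's inequality gives the entropy bound. The probabilities of words converge as well, and hence so does (\ref{eq:term}).
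\end{IEEEproof}

We now choose two sets of offsets that give the same term (\ref{eq:cycle}) unless $V(m)=0$.

\begin{lemma}\label{lem:mix}
There is an absolute constant $C_0>1$ with the following property. For each $k\ge1$ there are a probability vector $\alpha$ and offsets $\eta_l^\pm\in[\frac14,\frac12]$, $1\le l\le k+2$, such that for $v=0,\dots,k$
\[
\sum_l\alpha_l\Big[h\Big(\eta_l^++\frac v{4k}\Big)-h\Big(\eta_l^-+\frac v{4k}\Big)\Big]=C_0^{-k}\,\mathbf 1[v=0].
\]
\end{lemma}
\begin{IEEEproof}
Put $x_v=v/(4k)$ and $I=[\frac14,\frac12]$. Let $\mathcal K\subset\mathbb R^{k+1}$ be the convex hull of the vectors $(h(\eta+x_v)-h(\eta'+x_v))_v$ with $\eta,\eta'\in I$. By Carath\'eodory's theorem it suffices to show that $(C_0^{-k},0,\dots,0)\in\mathcal K$. Since $\mathcal K$ is compact, this follows by separation if every function
\[
F(\eta)=\sum_{v=0}^kc_v\,h(\eta+x_v),\qquad c_v\in\mathbb R,
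\]
satisfies $\max_IF-\min_IF\ge C_0^{-k}|c_0|$.

As $h''(x)=-1/(x(1-x))$, we have $F''=P/W$, where $W(\eta)=\prod_v(\eta+x_v)(1-\eta-x_v)$ and $P$ is a polynomial of degree at most $2k$. On $I$ we have $0<W\le1$. Using $k!\ge(k/e)^k$,
\[
|P(0)|=|c_0|\prod_{v=1}^kx_v(1-x_v)\ge15^{-k}|c_0|.
\]
The affine map of $I$ onto $[-1,1]$ sends $0$ to $-3$. Chebyshev's extremal inequality therefore gives $|P(0)|\le6^{2k}\|P\|_I$, where $\|\cdot\|_I$ is the supremum norm. Markov's inequality gives $\|P'\|_I\le32k^2\|P\|_I$. So $|F''|\ge\frac12540^{-k}|c_0|$ on a subinterval of length $1/(64k^2)$. Taking a second difference there, we find
\[
\max_IF-\min_IF\ge2^{-16}k^{-4}\,540^{-k}|c_0|,
\]
which has the required form.
\end{IEEEproof}

Let $k(N)$ be the largest $k$ with $k!\le N$, and put $c_N=\frac12C_0^{-k(N)}$. Then $c_N=N^{-o(1)}$.

\begin{theorem}\label{thm:lower}
For $0<\gamma<1$ and $1\le N<g(q)/q^2$,
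\[
c_N(1-\gamma)^2\gamma^N\le\err_N(q,\gamma)\le\gamma^N\ln q .
\]
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Lemma \ref{lem:tail}. For the lower bound let $d_1<d_2<\cdots$ be the coprime prime powers with product $g(q)$. Their sum is at most $q$, and $i+1\le d_i\le q$. Let $k\ge1$ be least with $D=d_1\cdots d_k>N$. Then $k!\le d_1\cdots d_{k-1}\le N$, so $k\le k(N)$. Since $N<g(q)/q^2$, at least two factors are unused, and $d_{k+1}+d_{k+2}\ge2k+5$. Hence
\[
2(k+2)+d_1+\dots+d_k\le q .
\]

Fix an $N$-term rule. The integers $0,\dots,N$ are distinct modulo $D$, so one of them, say $r$, is congruent to no index of the rule. Let $\Lambda_i$ contain every residue modulo $d_i$ except that of $r$. Then $V(m)=0$ exactly when $m\equiv r\pmod D$.

Take $\beta\in(1-\gamma,1)$, and let $\mu^\pm$ be the $q$ state cycle processes with the data of Lemma \ref{lem:mix}. By (\ref{eq:cycle}),
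\[
t_m(\mu^+)-t_m(\mu^-)=C_0^{-k}\beta^2(1-\beta)^m\,\mathbf 1[m\equiv r\bmod D].
\]
The two processes thus have the same vector $z$ of terms at the indices of the rule. Their entropy rates differ by at least $2c_N\beta^2(1-\beta)^N$.

For small $\delta$ both models $\mu_\delta^\pm$ satisfy $\gamma(\mu^\pm_\delta)\le\gamma$, and $z$ is an admissible input for both. The value $\Psi(z)$ misses one of their entropy rates by at least half the difference. Let $\delta\to0$ and then $\beta\to1-\gamma$.
\end{IEEEproof}

\section{Eigenvalues of $E_0$ near the unit circle}\label{sec:eig}
The next two sections show that periodicity is the only obstacle to fast summation. We use the inequality of Dmitriev and Dynkin \cite{DD,KS}: every eigenvalue $\lambda$ of a nonnegative $n\times n$ matrix, $n\ge3$, with spectral radius at most $1$ satisfies
\[
\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/n)\le1 .
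\]
In particular $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|/q\le1$ for the eigenvalues of any power of $E_0$. (For $q=2$, add a zero row and column.)

\begin{lemma}\label{lem:root}
For each eigenvalue $\lambda\ne0$ of $E_0$ there is a root of unity $\zeta$ of order at most $7q$ with $|\lambda-\zeta|\le4q\ln(1/|\lambda|)$.
\end{lemma}
\begin{IEEEproof}
Let $|\lambda|=e^{-x}$. By Dirichlet's approximation theorem, some $1\le d\le7q$ has $\lambda^d=e^{-dx+i\theta}$ with $|\theta|\le2\pi/(7q)<1/q$. The inequality above, applied to $E_0^d$, gives
\[
e^{dx}\ge\cos\theta+|\sin\theta|/q\ge1+0.45|\theta|/q .
\]
Thus $|\theta|\le3qdx$. The number $\zeta=\lambda e^{x-i\theta/d}$ satisfies $\zeta^d=1$ and $|\lambda-\zeta|\le x+|\theta|/d\le4qx$.
\end{IEEEproof}

For $\varrho>0$, consider the roots of unity of order at most $7q$ that lie within $\varrho$ of an eigenvalue of $E_0$. Let $D(\varrho)$ be the least common multiple of their orders, or $1$ if there are none. We call a positive integer $G$ a \emph{period bound} for the model if $D(1/G)\le G$.

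\begin{proposition}\label{prop:period}
Each of the following is a period bound:
\begin{enumerate}
\item $\max\{qg(q),(6q)^7\}$;
\item $4q$, if the source is reversible;
\item $\lceil150q^4/\kappa\rceil$, where $\kappa=1-\max_{a\ne0}\epsilon_a(1-e_{aa})$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) Put $\varrho=(6q)^{-7}$ and $R=100q^3$. It suffices to show $D(\varrho)\le qg(q)$. Let $\Omega$ be the set of all powers of the roots that define $D(\varrho)$. We first prove $|\Omega|\le q$.

Let $\zeta$ be one of these roots, with $|\lambda-\zeta|\le\varrho$ and $E_0v=\lambda v$. Normalize so that $v_a=\|v\|_\infty=1$ for some $a$. For $0\le n<R$ let the random variable $\xi_n$ equal $\zeta^{-n}v_l$ with probability $(E_0^n)_{al}$, and $0$ with the remaining probability. Then $|\xi_n|\le1$ and $\mathbb E\xi_n=(\lambda/\zeta)^n$, so
\[
\mathbb E|\xi_n-1|^2\le2-2\operatorname{Re}\mathbb E\xi_n\le2R\varrho .
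\]
For $1\le k\le7q$ let $v^k$ be the entrywise power. Then
\[
|(E_0^nv^k)_a-\zeta^{kn}|=|\mathbb E\xi_n^k-1|\le7q\sqrt{2R\varrho}\le\frac1{4q}.
\]
So for each $\omega\in\Omega$ there is a sequence $(u_n^\omega)_{n<R}$ within $1/(4q)$ of $(\omega^n)_{n<R}$. By the Cayley--Hamilton theorem all these sequences obey one recurrence of order $q$. They therefore span a space of dimension at most $q$.

Suppose $\Omega$ had $q+1$ distinct elements. The matrix with entries $R^{-1}\sum_{n<R}u_n^\omega\,\overline{\omega'}^{\,n}$, indexed by these elements, would be singular. But distinct elements of $\Omega$ are at least $4/(7q)^2$ apart, so $|R^{-1}\sum_{n<R}(\omega\overline{\omega'})^n|\le1/(4q)$ for $\omega\ne\omega'$. The matrix is thus entrywise within $1/(2q)$ of the identity, and so it is invertible. This proves $|\Omega|\le q$.

Write $D(\varrho)=d_1\cdots d_k$ with coprime prime powers $d_1<\dots<d_k$, where we may assume $k\ge1$. The set $\Omega$ contains the group of $d_i$-th roots of unity for each $i$, and these groups meet only in $1$. Hence $1+\sum(d_i-1)\le q$. Since $d_k\ge k+1$, this gives $d_1+\dots+d_{k-1}\le q$. Therefore $D(\varrho)\le d_k\,g(q)\le qg(q)$.

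2) The matrix $E_0$ is self-adjoint for the weights $\tau_a/\epsilon_a$, so its spectrum is real. A nonreal root of unity of order at most $7q$ is at distance at least $2/(7q)$ from the real axis. Hence $D(1/(4q))\le2$.

3) Let $G$ be the stated number and $c=1/(7q^2)$, so that $1/G<c^2\kappa/3$. Suppose an eigenvalue $\lambda$ is within $1/G$ of a root $\zeta\ne1$ of order at most $7q$. For $x\in[0,1]$ the identity $|\zeta-x|^2=(1-x)^2+x|1-\zeta|^2$ gives $|\zeta-x|\ge(1-c)(1-x)+c$. Consequently
\begin{equation}\label{eq:disc}
|\lambda-x|\ge y+c\kappa'-1/G\quad\text{if }y\le\min\{1-x,1-\kappa'\}.
\end{equation}
Let $E_0v=\lambda v$ with $\|v\|_\infty=1$. Row $a\ne0$ gives $|\lambda-x||v_a|\le y$ with $x=\epsilon_ae_{aa}$ and $y=\epsilon_a(1-e_{aa})$. By (\ref{eq:disc}) with $\kappa'=\kappa$,
\[
|v_a|\le\frac{y}{y+c\kappa/2}\le1-\frac{c\kappa}3 .
\]
So $|v_0|=1$, and row $0$ gives $|\lambda-e_{00}|\le(1-e_{00})(1-c\kappa/3)$. This contradicts (\ref{eq:disc}) with $\kappa'=c\kappa/3$. Hence $D(1/G)=1$.
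\end{IEEEproof}

\section{Summation formulas for the entropy rate}\label{sec:upper}
Throughout this section $G$ is a period bound and $D=D(1/G)\le G$. The integer $B$ is at least $q$ and at least a large absolute constant $B_0$, and $J=500B^3$. We have not optimized constants or exponents.

\begin{lemma}\label{lem:poly}
Let $x\ge0$ be a row vector with sum at most $1$, and let $n$ be an integer with $B^{10}G\le n\le2^B$. For each $l\in K$ there is a real polynomial $A_l$ of degree at most $J$ with
\[
0<A_l(m)-(xE_0^m)_l\le3\cdot2^{-B^2}
\]
for all multiples $m$ of $D$ in $[n,2n]$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal C$ be the boundary of the union of the discs of radius $1/n$ about the eigenvalues. Its length is at most $2\pi$. On $\mathcal C$ we have $|\det(z-E_0)|\ge n^{-q}$. The cofactors are at most $3^q$, because the rows of $z-E_0$ have $\ell_1$ norm at most $3$. Cauchy's formula therefore gives
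\[
(xE_0^m)_l=\int_{\mathcal C}z^m\,d\nu(z),\qquad\|\nu\|\le(3n)^q\le2^{2B^2},
\]
for a complex measure $\nu$ that does not depend on $m$. We approximate each $z^m$ to within $2^{-3B^2}$ by a polynomial in $m$.

If $|z|\le e^{-3B^2/n}$, the zero polynomial will do. Otherwise an eigenvalue $\lambda$ at distance $1/n$ from $z$ has $\ln(1/|\lambda|)\le5B^2/n$. Lemma \ref{lem:root} gives a root $\zeta$ with $|\lambda-\zeta|\le20B^3/n\le1/G$, so $\zeta^D=1$. Write $z=\zeta e^w$ with $|w|\le42B^3/n$. For the $m$ in question, $z^m=e^{wm}$ and $|wm|\le84B^3$. The Taylor polynomial of degree $J$ then has error at most $2^{-J}$.

Integrate these polynomials against $\nu$, take the real part and add $2\cdot2^{-B^2}$.
\end{IEEEproof}

This does not yet control $t_m$, because $f$ is singular at $0$ and the probability of a word might nearly vanish at an isolated time. Nonnegativity of $E_0$ rules that out. We find one earlier time near which all coordinates vary slowly in ratio, and carry this property forward.

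\begin{lemma}\label{lem:local}
Let $B^{11}G\le m\le2^B$ be an integer and let $I=[m,m+m/B^8]$. There are polynomials $P_\zeta$ of degree at most $B$, with $\|P_\zeta\|_I\le6q^2$, such that for all integers $i\in I$
\[
\Big|t_i-\sum_{\zeta^D=1}\zeta^iP_\zeta(i)\Big|\le2q^28^{-B}.
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:words}) and (\ref{eq:term}), $t_i$ is a signed sum of fewer than $q^2$ expressions $f(u(i))$. Here $u(i)=xE_0^iy$, with $x$ as in Lemma \ref{lem:poly} and $y\in[0,1]^q$. Fix one such $u$ and an integer $m'\in[m,m+D)\subset I$. We find a polynomial of degree at most $B$, bounded by $6$ on $I$, that is within $2\cdot8^{-B}$ of $f(u(i))$ for $i\in I$ with $i\equiv m'\pmod D$. The lemma then follows by Fourier expansion in the residue of $m'$.

Apply Lemma \ref{lem:poly} with $n=\lfloor m/2\rfloor$. The $A_l$ are nonzero and have at most $qJ$ complex zeros in all. Put $\Delta=n/(10qJ)$, so that $\Delta\ge D$. The interval $[n,3n/2]$ contains $qJ+1$ multiples of $D$ at mutual distances at least $2\Delta$. One of them, say $a$, is at distance at least $\Delta$ from all the zeros. Let $r=\Delta/(3J)$. Factoring $A_l$, we get for complex $|s|\le r$
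\[
\Big|\frac{A_l(a+s)}{A_l(a)}-1\Big|\le\Big(1+\frac1{3J}\Big)^J-1<\frac12 .
\]
Now define
\[
U(s)=\sum_lA_l(a+s)\,(E_0^{m'-a}y)_l .
\]
Each $A_l(a)$ is positive and each coefficient lies in $[0,1]$. Hence
\begin{equation}\label{eq:harnack}
|U(s)-U(0)|\le U(0)/2\qquad(|s|\le r).
\end{equation}
If $s\in[0,r]$ is a multiple of $D$, then $a+s\le2n$, and so
\begin{equation}\label{eq:U}
|U(s)-u(m'+s)|\le3q2^{-B^2}.
\end{equation}

If $U(0)=0$, then $E_0^{m'-a}y=0$ and the zero polynomial will do. Otherwise $0<U(0)\le4/3$, and by (\ref{eq:harnack}) $U$ maps the disc $|s|\le r$ into $\{\operatorname{Re}z>0,\ |z|\le2\}$. So $f(U(s))$ is analytic and bounded by $5$ on this disc. On $|s|\le r/8$ its Taylor polynomial $Q$ of degree $B$ is bounded by $6$ and has error at most $8^{-B}$.

We have $r/8=n/(240qJ^2)\ge m/B^8$ when $B_0$ is large, so this range covers $I-m'$. Finally $|f(z)-f(z')|\le2|z-z'|^{1/2}$ on $[0,2]$, since $\int_0^2(f')^2<4$. Hence (\ref{eq:U}) adds an error of at most $8^{-B}$, and $Q(i-m')$ is the required polynomial.
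\end{IEEEproof}

We remove the frequencies $\zeta\ne1$ by an average that does not depend on $D$. Let $Z$ be the sum of $10B$ independent variables, each uniform on $\{0,\dots,G-1\}$, and put $\tilde t_i=\mathbb E\,t_{i+Z}$.

\begin{lemma}\label{lem:smooth}
For $m$ as in Lemma \ref{lem:local} there is a polynomial $P$ of degree at most $B$ with $|\tilde t_i-P(i)|\le8q^28^{-B}$ for all integers $i\in[m,m+m/(2B^8)]$.
\end{lemma}
\begin{IEEEproof}
On polynomials of degree at most $B$, with the norm $\|\cdot\|_I$, define
\[
(\mathcal A_\zeta P)(s)=\frac1G\sum_{j=0}^{G-1}\zeta^jP(s+j).
\]
The length of $I$ is at least $B^3G$. By Markov's inequality differentiation has norm at most $2/(BG)$. By Taylor's formula each shift above is therefore within $e^{2/B}-1\le\frac14$ of the identity. If $\zeta^D=1$ and $\zeta\neq1$, then $|1-\zeta|\ge4/G$, so $|G^{-1}\sum_j\zeta^j|\le\frac12$. Thus $\|\mathcal A_\zeta\|\le\frac34$ and $\|\mathcal A_\zeta^{10B}\|\le16^{-B}$.

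For the stated $i$ we always have $i+Z\in I$. So $\tilde t_i$ is within $2q^28^{-B}$ of $\sum_\zeta\zeta^i(\mathcal A_\zeta^{10B}P_\zeta)(i)$. As $D\le2^B$, the terms with $\zeta\ne1$ contribute at most $6q^28^{-B}$. Take $P=\mathcal A_1^{10B}P_1$.
\end{IEEEproof}

We can now write down the rule. Put $m_0=B^{11}G$ and
\[
s_j=\lfloor m_j/(2B^9)\rfloor,\qquad m_{j+1}=m_j+Bs_j .
\]
Let $\ell\ge0$ be least with $m_\ell\ge2^B$. Let $L_0,\dots,L_B$ be the Lagrange polynomials for the nodes $0,\dots,B$, and put $\omega_{jk}=\sum_{0\le i<Bs_j}L_k(i/s_j)$. Define
\begin{equation}\label{eq:rule}
\hat H=\mathbb E\sum_{i<m_0+Z}t_i+\sum_{j<\ell}\sum_{k=0}^B\omega_{jk}\,\tilde t_{m_j+ks_j}.
\end{equation}
This is a linear combination of the $t_i$ whose indices and weights depend only on $B$ and $G$.

\begin{theorem}\label{thm:upper}
Let $b\ge1$ be an integer and $B=2b+q+B_0$. Formula (\ref{eq:rule}) uses $O(G(b+q)^{11})$ terms, and $|\hat H-H(\mu)|\le2^{-b}$ for every $q$ state model with period bound $G$. In particular one formula with $O(qg(q)(b+q)^{11})$ terms has this accuracy for all $q$ state models.
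\end{theorem}
\begin{IEEEproof}
Since $m_{j+1}\ge m_j(1+1/(4B^8))$, we have $\ell=O(B^9)$. Each $\tilde t_i$ involves at most $10BG$ terms, which gives the count.

For the error, note that
\[
H(\mu)=\mathbb E\sum_{i<m_0+Z}t_i+\sum_{i\ge m_0}\tilde t_i .
\]
The weights $\omega_{jk}$ sum every polynomial of degree at most $B$ exactly over the integers of $[m_j,m_{j+1})$. On $[0,B]$ we have $\prod_{i\ne k}|x-i|\le B!$, so $|L_k|\le\binom Bk$ and $\sum_k|\omega_{jk}|\le2^BBs_j$. By Lemma \ref{lem:smooth} the error on this block is at most $Bs_j(1+2^B)\,8q^28^{-B}$. The blocks have total length at most $2^{B+1}$, so together they contribute at most $32q^22^{-B}$.

The $t_i$ are nonnegative, so Lemma \ref{lem:tail} gives $\sum_{i\ge m_\ell}\tilde t_i\le\chi(2^{-B})\le2B\,2^{-B}$. The total error is below $2^{-B/2}\le2^{-b}$. The last statement follows from part 1 of Proposition \ref{prop:period}.
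\end{IEEEproof}

\begin{corollary}
There is an absolute constant $C$ such that the following holds. Let $T=1/(1-\gamma)\ge2$ and $b\ge3\log_2T+C$. The least $N\ge1$ with $\err_N(q,\gamma)\le2^{-b}$ satisfies
\[
q^{-2}\le\frac{N}{\min\{T,g(q)\}}\le C(b+q)^{12}.
\]
\end{corollary}
\begin{IEEEproof}
If $N<\min\{T,g(q)/q^2\}$, then $\gamma^N\ge\frac14$. Since $\inf_NNc_N>0$, Theorem \ref{thm:lower} then bounds the error below by a constant times $T^{-3}$. This exceeds $2^{-b}$ when $C$ is large. For the upper bound, either truncate after $\lceil T(b+q)\rceil$ terms or use Theorem \ref{thm:upper}.
\end{IEEEproof}

\section{Computing the entropy rate}\label{sec:comp}
We now allow arbitrary algorithms. The input is a model with rational parameters of total binary length $L$, together with an integer $b$ in unary. The task is to find $H(\mu)$ to within $2^{-b}$.

\begin{theorem}
With $\kappa$ as in Proposition \ref{prop:period}, the task can be done in time
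\[
\min\Big\{\frac1{1-\gamma(\mu)},\;g(q),\;\frac1\kappa\Big\}\,(L+b)^{O(1)}.
\]
For reversible sources it can be done in time $(L+b)^{O(1)}$.
\end{theorem}
\begin{IEEEproof}
Solve for $\tau$ exactly. By repeated squaring of $E_0$, rounding entries down, any $t_m$ can be found to $n$ bits in time polynomial in $L$, $n$ and $\ln(m+2)$. Adding terms until $\mu(0^N)\ln q$ is below $2^{-b-1}$ gives the first bound.

For the others, evaluate (\ref{eq:rule}) with the smallest $G$ supplied by Proposition \ref{prop:period}. The number $g(q)$ is found by dynamic programming, the $\omega_{jk}$ by the formulas for power sums, and the law of $Z$ by $10B$ passes of running sums. The weights have polynomially many bits, so polynomially many bits of each term suffice. Run the two methods in parallel.
\end{IEEEproof}

Since $\kappa\ge1-\max_{a\ne0}\epsilon_a$, the time is polynomial for every source when the error probabilities are bounded away from $1$. Some such restriction is needed unless counting problems are easy.

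\begin{theorem}\label{thm:hard}
The task is \#P-hard under polynomial time Turing reductions.
\end{theorem}
\begin{IEEEproof}
We reduce from counting the satisfying assignments of a 3-CNF formula \cite{Va}, using the encoding of \cite{SM}. Assign the first primes to the variables, and let $D$ be their product. For each variable take its prime as a modulus $d_i$, with $\Lambda_i$ the residues other than $0$ and $1$. For each clause take the product of its primes as a modulus, with $\Lambda_i$ the residues that encode an assignment falsifying it. Let $k$ be the number of moduli. Their sum is polynomial in the size of the formula. By the Chinese remainder theorem the number of satisfying assignments is
\[
M=\#\{0\le m<D:V(m)=0\}.
\]

Put $\beta=1/(4D^2)$ and $\eta=\beta/(60k)$. For $j=0,1,2$ let $H_j$ be the entropy rate of the cycle process with two flags and offset $j\eta$. By (\ref{eq:cycle}),
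\[
2H_1-H_0-H_2=\beta^2\sum_m(1-\beta)^m\,\psi\Big(\frac{V(m)}{4k}\Big),
\]
where $\psi(x)=2h(x+\eta)-h(x)-h(x+2\eta)$. The formula for $h''$ gives $0\le\psi(x)\le8k\eta^2$ for $\frac1{4k}\le x\le\frac14$. Since $2f(\eta)-f(2\eta)=2\eta\ln2$, we also have $0\le\psi(0)-2\eta\ln2\le2\eta^2$. With $\Sigma=\sum_{V(m)=0}(1-\beta)^m$ this yields
\[
\Big|\frac{2H_1-H_0-H_2}{2\beta^2\eta\ln2}-\Sigma\Big|\le\frac{6k\eta}\beta=\frac1{10}.
\]
As $V$ has period $D$,
\[
\big(1-(1-\beta)^D\big)\Sigma=\sum_{\substack{m<D\\V(m)=0}}(1-\beta)^m\in[M-\tfrac14,M].
\]
If each $H_j$ is known to within $\beta^2\eta/40$, then $\Sigma$ is known to within $\frac15$, and $M$ is found by rounding.

Choose $\delta$ and $b$ so that $\chi(2\delta/\beta)$ and $2^{-b}$ are at most $\beta^2\eta/80$. Both $b$ and the length of $\delta$ can be taken polynomial. Three queries to the models of Lemma \ref{lem:positive} then determine $M$.
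\end{IEEEproof}

In these models $\ln(1/(1-\gamma))$ is polynomial in the size of the formula. So unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no algorithm runs in time polynomial in $L$, $b$ and $\ln(1/(1-\gamma))$.

\subsubsection*{Example 1}
The first $15$ primes have sum $328$ and product $D>6\times10^{17}$. Use them as the moduli in the proof of Theorem \ref{thm:lower}, with $34$ flags and $r=D-1$. We obtain two cycle processes with $362$ states whose series agree in their first $6\times10^{17}$ terms and have different sums.

\subsubsection*{Example 2}
Theorem \ref{thm:upper} depends on the nonnegativity of the matrices, and not only on their size. The following process is of the type found by Fox and Rubin \cite{FR}. Nonzero symbols occur independently with probability $\beta$. One that follows exactly $m$ zeros is $1$ with probability $\cos^2(m\theta+\varphi)$ and is $2$ otherwise. This measure is represented by real $3\times3$ matrices, with $E_0/(1-\beta)$ a rotation through $2\theta$, and
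\[
t_m=\beta(1-\beta)^m\big[h(\beta)+\beta h(\cos^2(m\theta+\varphi))\big].
\]
A linear rule with $N$ terms omits some index $r\le N$. Take $\varphi=-r\theta$ and $\varphi=\frac\pi4-r\theta$ in turn, and average over $\theta\in[0,2\pi]$. The two averages of $t_m$ agree for $m\ne r$ and differ by $\beta^2(1-\beta)^r\ln2$ for $m=r$. So the rule has error at least $\frac13\beta^2(1-\beta)^N$ on some member of the family. With $\beta=1/(N+1)$ this is of order $N^{-2}$. Without nonnegativity, linear rules therefore need exponentially many terms in $b$ already in dimension three.

\begin{thebibliography}{99}
\bibitem{MMN} K. Marchand, J. Mulherkar and B. Nachtergaele, ``Entropy rate calculations of algebraic measures,'' arXiv:1105.2377, 2011.
\bibitem{Bl} D. Blackwell, ``The entropy of functions of finite-state Markov chains,'' \emph{Trans. First Prague Conf. Information Theory}, pp. 13--20, 1957.
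\bibitem{FNS} M. Fannes, B. Nachtergaele and L. Slegers, ``Functions of Markov processes and algebraic measures,'' \emph{Rev. Math. Phys.}, vol. 4, 1992.
\bibitem{HM} G. Han and B. Marcus, ``Analyticity of entropy rate of hidden Markov chains,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Mu} J. Mulherkar, ``An efficient algorithm for the entropy rate of a hidden Markov model with unambiguous symbols,'' arXiv:1402.2733, 2014.
\bibitem{SM} L. Stockmeyer and A. Meyer, ``Word problems requiring exponential time,'' \emph{Proc. STOC}, 1973.
\bibitem{Ch} M. Chrobak, ``Finite automata and unary languages,'' \emph{Theoret. Comput. Sci.}, vol. 47, 1986.
\bibitem{MP} M. Milani and G. Pighizzini, ``Tight bounds on the simulation of unary probabilistic automata by deterministic automata,'' \emph{J. Autom. Lang. Comb.}, vol. 6, 2001.
\bibitem{DG} J.-P. Delahaye and B. Germain-Bonne, ``R\'esultats n\'egatifs en acc\'el\'eration de la convergence,'' \emph{Numer. Math.}, vol. 35, 1980.
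\bibitem{Ki} S. Kiefer, ``On computing the total variation distance of hidden Markov models,'' \emph{Proc. ICALP}, 2018.
\bibitem{Wa} S. Watanabe, ``Local incompatibility of entropy rates for hidden Markov models under embeddings,'' arXiv:2612.30651, 2026.
\bibitem{La} E. Landau, ``\"Uber die Maximalordnung der Permutationen gegebenen Grades,'' \emph{Arch. Math. Phys.} (3), vol. 5, 1903.
\bibitem{DD} N. Dmitriev and E. Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 10, 1946.
\bibitem{KS} R. B. Kellogg and A. B. Stephens, ``Complex eigenvalues of a non-negative matrix with a specified graph,'' \emph{Linear Algebra Appl.}, vol. 20, 1978.
\bibitem{Va} L. Valiant, ``The complexity of enumeration and reliability problems,'' \emph{SIAM J. Comput.}, vol. 8, 1979.
\bibitem{FR} M. Fox and H. Rubin, ``Functions of processes with Markovian states,'' \emph{Ann. Math. Statist.}, vol. 39, 1968.
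\end{thebibliography}
\end{document}
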